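# THE RESIDUAL MOVES, BUT CAN THE DATA TELL? SHARP LIMITS OF KERNEL RESIDUAL DISPLACEMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel Residual Displacement (KRD) orients a cause–effect pair from one in-control and one out-of-control sample. Its population score vanishes in the true direction, so the score of the reverse direction acts as a margin. That margin is defined through exact regression functions, which the analyst does not have. We ask when a large margin implies that the data reveal the direction, by any method. For every continuous kernel of polynomial growth that is not equivalent to the linear one, including the RBF kernel, the margin can exceed a fixed constant while no rule beats a coin flip, at any sample size. The linear margin does certify the direction for all measurable mechanisms, but only above a threshold polynomially larger than the $n^{-1/2}$ that suffices with exact residuals. With overlapping environments and bounded second moments, this threshold is, up to logarithms, $n^{-9/20}$ for mean shifts of a log-concave cause and $n^{-5/12}$ for changes with a monotone likelihood ratio. We also find the exponent under every higher moment bound.

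## 1 INTRODUCTION

When is a displaced residual evidence of causal direction? Anonymous (2027) observes that a shift between an in-control (IC) and an out-of-control (OOC) regime leaves one residual coordinate fixed in the causal direction and typically moves both in the reverse direction. The resulting method, KRD, scores a direction by its smaller displacement. It is proved correct once the reverse score exceeds a sampling term of order $n^{-1/2}$ plus a multiple of the residual-fitting error $\varepsilon_{\mathrm{fit}}$.

This leaves open what the score measures. If it reflects information present in the sample, a better procedure should not need the fitting term. If it reflects fine structure visible only to someone who knows the regressions, no procedure can use it. Both occur, and the kernel decides which.

The paper makes three contributions. First, we classify the kernels: over measurable mechanisms, only the linear score has a vanishing detection threshold. Second, we construct a rule that succeeds under the linear score even when the signal is smaller than the error in estimating the likelihood ratio of the two regimes. Third, we prove matching lower bounds, which exhibit a polynomial gap between KRD with exact residuals and every data-driven rule. Table 1 summarizes the results.

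**Table 1:** Reverse score needed for orientation under bounded second moments, up to logarithms.

| Kernel | Change in the cause | KRD with exact residuals | Best data-driven rule |
|---|---|---|---|
| RBF | logistic mean shift | $n^{-1/2}$ | does not tend to $0$ |
| Linear | log-concave mean shift | $n^{-1/2}$ | $n^{-9/20}$ |
| Linear | monotone likelihood ratio | $n^{-1/2}$ | $n^{-5/12}$ |

## 2 RELATED WORKS

**Single-context methods** orient additive noise models through residual independence (Hoyer et al., 2008). Their consistency theory assumes accurate regression (Kpotufe et al., 2014).

**Cross-context methods** use changes in marginals (Tian & Pearl, 2001) or invariance of conditionals and residuals (Peters et al., 2016; Heinze-Deml et al., 2018). Montagna & Locatello (2026) prove population identifiability from two auxiliary environments. Matching sample-size bounds are known for finite alphabets with chosen interventions (Acharya et al., 2023) and for targeted Gaussian variance shifts (Li, 2026). These results do not address what a residual displacement certifies.

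**Conditional independence testing** is impossible without structure (Shah & Peters, 2020). It has been studied under smoothness (Neykov et al., 2021), and Wornbard et al. (2026) debias kernel statistics of fitted residuals. Our Lemma 1 adapts Shah and Peters' idea of hiding information at fine scales.

The closest test to ours is that of Hore et al. (2025), who compare matched pairs under a monotone null and relate power to an isotonic signal-to-noise ratio for oracle and plug-in matchings. We use the same pairing principle, with rank neighbors as in Chatterjee (2021). The new step is to select pairs by a shape-constrained confidence band, of the kind studied by Dümbgen (2003) and Walther et al. (2022). Our sparse prior follows classical testing lower bounds (Baraud, 2002; Wei et al., 2019). The exponent $5/12$ also occurs in isotonic goodness-of-fit testing (Durot & Tocquet, 2001).

## 3 PROBLEM FORMULATION

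Write $X=x_u$ for the cause and $Y=x_v$ for the effect. Let $P_0$ and $P_1$ be their IC and OOC laws, and put $M=(P_0+P_1)/2$.

**Assumption 1 (Additive noise).** *Under IC, $X=\eta_u$ and $Y=f(X)+\eta_v$ with $f$ measurable. The noises are independent and centered, with finite positive standard deviations $\sigma_u,\sigma_v$, and $\eta_u$ has a density $p_0$. Both variables have finite variance in both regimes.*

**Assumption 2 (OOC change of type $m$).** *The OOC regime is either an effect shift, which adds $\delta\sigma_v$ to $\eta_v$, or a cause change, which replaces $p_0$ by a density $p_1$ such that:*

- *for $m=1$, the ratio $L=p_1/p_0$ is nondecreasing;*
- *for $m=2$, $p_0$ is log-concave and $p_1=p_0(\cdot-\delta\sigma_u)$ with $\delta>0$.*

Type 2 is the model of Anonymous (2027) with a log-concave cause, and is a special case of type 1. For an effect shift we put $L\equiv1$.

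Let $g(y)=\mathbb E_0[X\mid Y=y]$ and $R=X-g(Y)$. The reverse coordinates are $z_v=(Y-\mathbb E_0Y)/s_v$ and $z_{u|v}=R/s_{u|v}$, where the scales are IC standard deviations, assumed positive. For a kernel $k$ with feature map $\Phi$, the reverse KRD score is
$$\tau_k=\min_{z\in\{z_v,\,z_{u|v}\}}\big\|\mathbb E_1\Phi(z)-\mathbb E_0\Phi(z)\big\|.$$
For the linear kernel, $\tau_{\rm lin}=\min\{|\mathbb E_1z_v|,|\mathbb E_1z_{u|v}|\}$.

**Assumption 3 (Overlap and moments).** *For given $q\in[2,\infty)$ and $B\ge1$, we have $M(L\notin[1/B,B])\le1/n$, and both reverse coordinates have $L^q(P_e)$ norm at most $B$ for $e=0,1$.*

For a cause change with $1/B\le L\le B$, the case $q=2$ holds automatically.

Let $\mathcal M_m(q,B)$ be the class defined by Assumptions 1–3. A rule receives $n$ independent observations from each regime, with the two columns in unknown order, and names the cause. Let $\mathcal E_n(k,t;\mathcal M)$ be the minimax error probability over both column orders and all models in $\mathcal M$ with $\tau_k\ge t$.

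As a benchmark, KRD run on the exact residuals errs with probability $O(1/(nt^2))$ for the linear kernel and for bounded kernels, by Chebyshev's inequality.

## 4 METHOD

### 4.1 Displacements That the Data Cannot See

A mechanism can imitate a chosen conditional law of $Y$ while its reverse regression is prescribed separately.

**Lemma 1 (Hidden partition).** *Let $p_0,p_1$ be positive cause densities with finite means. Let $\mathcal D$ be a finite partition of $\mathbb R$ into non-null sets, with $D(x)$ the set containing $x$, and assign a density $\nu_D$ to each set. Let $Q$ be the law of the sample when $Y\mid X\sim\nu_{D(X)}$. For every $\zeta>0$ there are $\sigma\in(0,\zeta)$ and a random $f$ such that, with $\eta_v$ uniform on $[-\sigma,\sigma]$:*

1. *every realization maps $D$ into the support of $\nu_D$ and has $g(Y)=\mathbb E_0[X\mid D(X)]$ almost surely in both regimes;*
2. *the sample law, averaged over $f$, is within $\zeta$ of $Q$ in total variation.*

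Taking a finer partition on one half-line than on the other makes the law of the reverse residual depend on the location of $X$. A shift then displaces it, even though the sample looks symmetric in $X$ and $Y$.

**Theorem 1 (Classification of kernels).** *Let $k$ be a continuous positive semidefinite kernel with $k(z,z)$ of at most polynomial growth. If $\Phi$ is affine, then $\tau_k$ is a constant multiple of $\tau_{\rm lin}$. Otherwise there is $t>0$, and for each $q$ there is $B$, such that*
$$\mathcal E_n\big(k,t;\mathcal M_2(q,B)\big)=\tfrac12\qquad\text{for every }n.$$
*This holds already for a logistic cause and a single fixed shift.*

For changes of type 1, smoothness does not rescue the RBF score.

**Proposition 1 (Smooth mechanisms).** *Let $k$ be bounded, continuous and characteristic. The impossibility in Theorem 1 also holds over the models in $\mathcal M_1(q,B)$ with Gaussian $\eta_v$ and analytic $f$, where $1/3\le f'\le3$ and each higher derivative of $f$ is bounded independently of $n$.*

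### 4.2 Band-Screened Pairing

Let $S$ be a fair sign, and draw $(X,Y)$ from $P_1$ if $S=1$ and from $P_0$ otherwise. Unsubscripted expectations and norms refer to this experiment. Under a cause change,
$$\mathbb E[S\mid X,Y]=\theta(X),\qquad\theta=\frac{p_1-p_0}{p_1+p_0},$$
and we take $\theta:\mathbb R\to[-1,1]$ to be nondecreasing. Put $r=q/(q-1)$ and
$$\kappa=\big\|\theta(X)-\mathbb E[\theta(X)\mid Y]\big\|_r .$$
This measures the information about the regime that $X$ carries and $Y$ loses. The linear score forces it to be large.

**Lemma 2 (Score and lost information).** *Under Assumptions 1–3 and a cause change, $\tau_{\rm lin}\le4B^2\kappa+3B/\sqrt n$.*

We now define the rule. Let $N=2\lfloor n/4\rfloor$, and reserve $N$ observations from each regime for Step 2. From the rest, form $N$ independent copies of $(X,Y,S)$ by tossing signs and taking unused observations.

**Step 1 (Marginal scan).** Sort the labelled points by each column, breaking ties by index. Call a column *moved* if some initial or final segment, of length $j$, has $|\sum S_i|>3\sqrt{j\log n}$. If exactly one column is moved, return the other as the cause. Otherwise run Steps 2–3 for each candidate cause. We describe them for the candidate $X$.

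**Step 2 (Band).** Let $\widehat P_e$ be the empirical laws of $X$ in the reserved samples, and let $\epsilon=8\sqrt{\log n/n}$. Consider densities $\tilde p_0,\tilde p_1$ and a nondecreasing $\tilde\theta:\mathbb R\to[-1,1]$ with $\tilde p_1-\tilde p_0=\tilde\theta(\tilde p_1+\tilde p_0)$. Call them *feasible* if
$$\Big|\sqrt{\tilde P_e(I)}-\sqrt{\widehat P_e(I)}\Big|\le\epsilon\quad\text{for all intervals }I\text{ and }e=0,1,$$
and, for $m=2$, both densities are log-concave. Let $\theta^+$ and $\theta^-$ be the pointwise supremum and infimum of the feasible $\tilde\theta$, or $\pm1$ if there are none.

**Step 3 (Pairs).** Sort the labelled points by $Y$ and split them into consecutive pairs. Write each pair as $(i,j)$ with $X_i\ge X_j$. For $a\in\mathcal A=\{2^{-l}:0\le l\le\lceil\log_2n\rceil\}$, let $G_a$ be the set of pairs with $\theta^+(X_i)-\theta^-(X_j)\ge a$. Accept the candidate if, for some $a$,
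$$\sum_{(i,j)\in G_a}(S_i-S_j)>2+3\sqrt{2|G_a|\log n}.\tag{1}$$

If exactly one candidate is accepted, return it. Otherwise guess.

**Lemma 3 (Band width).** *Under Assumptions 1–3 and a cause change, for large $n$ the following holds with probability at least $1-4n^{-2}$. The band for the true cause contains $\theta$, and for all $a\in(0,1]$,*
$$M(\theta^+-\theta^->a)\le\frac{\omega^2}{a^2},\qquad\omega=\min\Big\{1,\;C_0\sqrt B\,(\log n/n)^{m/(2m+1)}\Big\},$$
*where $C_0\ge1$ is an absolute constant.*

### 4.3 Finite-Sample Identification

Define
$$\rho_n=n^{-\frac12+\frac1{(4m+2)q}}.$$

**Theorem 2 (Upper bound).** *There are absolute constants $C_1,n_*$ such that, for $n\ge n_*$, the rule errs with probability at most $1/n$ on every model in $\mathcal M_m(q,B)$ with*
$$\tau_{\rm lin}\ge C_1B^3(\log n)^{3/2}\rho_n .$$

The rule does not use $q$, $B$, or the target of the shift.

**Remark 1 (Source of the exponent).** For the true cause, every pair contributes a nonnegative mean to (1). Wrongly selected pairs therefore add variance but no adverse bias. Take $q=2$, and suppose the informative pairs have gaps in $\theta$ of size $a$. Their total signal is about $n\kappa^2/a$. The band admits about $n\omega^2/a^2$ further pairs, with noise $\omega\sqrt n/a$. These balance when $\kappa$ is the geometric mean of $\omega$ and $n^{-1/2}$.

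### 4.4 The Sharp Threshold

**Theorem 3 (Lower bound).** *For $m\in\{1,2\}$ and $q\in[2,\infty)$, there are $c,B_0>0$ such that, for all $B\ge B_0$ and all large $n$,*
$$\mathcal E_n\big({\rm lin},c\rho_n;\mathcal M_m(q,B)\big)\ge0.49 .$$

Theorems 2 and 3 together determine the exponent.

**Corollary 1.** *For fixed $q$ and $B\ge B_0$, the smallest linear score that permits error $1/3$ is of order $\rho_n$, up to a factor $(\log n)^{3/2}$. For $q=2$, this is $n^{-9/20}$ for log-concave mean shifts and $n^{-5/12}$ for monotone changes.*

**Comparison with fitted residuals.** The guarantee of Anonymous (2027) needs the score to exceed $\varepsilon_{\rm fit}$. At the regression rate $n^{-\beta/(2\beta+1)}$ for $\beta$-smooth mechanisms (Stone, 1982), this demands more than $n^{-9/20}$ whenever $\beta<9/2$. Theorem 2 assumes no smoothness.

As $q\to\infty$, the exponent tends to $1/2$. The polynomial gap for the linear kernel thus comes from reverse residuals that are occasionally large, a case excluded by the sub-Gaussian condition of Anonymous (2027).

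## 5 CONCLUSION

Over measurable mechanisms, a small KRD margin can be turned into a reliable orientation only for the linear kernel. Its threshold is set by the shape class of the cause and the tails of the reverse residual.

The bounds leave a logarithmic gap, and we report no experiments or running-time bounds. All our hard instances have small effect noise. Those of Theorem 3 also have rough mechanisms and, for $m=2$, a shift of order $n^{-1/5}$. The threshold under a noise floor, or for a log-concave shift of fixed size, is not determined here.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been formally verified.

## REFERENCES

J. Acharya, S. Bhadane, A. Bhattacharyya, S. Kandasamy, and Z. Sun. Sample complexity of distinguishing cause from effect. *AISTATS*, 2023.

Anonymous. The system is out of control, but causality isn't: Leveraging operational shifts for bivariate causal discovery. Under review at *ICLR*, 2027.

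Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8, 2002.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probab. Stat.*, 9, 2005.

S. Chatterjee. A new coefficient of correlation. *JASA*, 116, 2021.

L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 2003.

C. Durot and A.-S. Tocquet. Goodness of fit test for isotonic regression. *ESAIM: Probab. Stat.*, 5, 2001.

C. Heinze-Deml, J. Peters, and N. Meinshausen. Invariant causal prediction for nonlinear models. *J. Causal Inference*, 6, 2018.

R. Hore, J. Soloff, R. Barber, and R. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.

P. Hoyer, D. Janzing, J. Mooij, J. Peters, and B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.

S. Kpotufe, E. Sgouritsa, D. Janzing, and B. Schölkopf. Consistency of causal inference under the additive noise model. *ICML*, 2014.

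P. Li. Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052, 2026.

F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

M. Neykov, S. Balakrishnan, and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.*, 49, 2021.

J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction. *JRSS B*, 78, 2016.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48, 2020.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

J. Tian and J. Pearl. Causal discovery from changes. *UAI*, 2001.

G. Walther, A. Ali, X. Shen, and S. Boyd. Confidence bands for a log-concave density. *JCGS*, 31, 2022.

Y. Wei, M. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones. *Ann. Statist.*, 47, 2019.

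J. Wornbard, Z. Shen, D. Meunier, and A. Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526, 2026.

## A PROOFS OF THE MAIN RESULTS

Constants $c,C>0$ may change between lines. They are absolute in A.2 and A.3. Write $Q^\top$ for a sample law $Q$ with its columns exchanged. If a prior on the admissible models induces the sample law $\bar Q$, Le Cam's inequality gives
$$\mathcal E_n\ge\tfrac12\big(1-{\rm TV}(\bar Q,\bar Q^\top)\big).\tag{2}$$

### A.1 Proofs for Section 4.1

**Proof of Lemma 1.** Lyapunov's theorem says that a finite atomless $\mathbb R^d$-valued measure has convex range. Use it to split each $D$ into $K$ pieces receiving equal shares of $p_0\,dx$, $p_1\,dx$ and $xp_0\,dx$. On each piece let $f$ be constant, with value drawn independently from $\nu_D$.

Two of the $2n$ observations share a piece with probability at most $2n^2/K$. When none do, their $Y$ values are, given the $X$ values, independent with laws $\nu_{D(X_i)}*{\rm Unif}[-\sigma,\sigma]$. These tend to $\nu_{D(X_i)}$ in total variation as $\sigma\to0$.

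The finitely many values of $f$ are more than $2\sigma$ apart with probability tending to one. Condition the prior on this event. Taking $K$ large and then $\sigma$ small proves part 2. On this event $Y$ determines the piece, and is independent of $X$ given the piece. Each piece has the same IC mean as its set $D$, which proves part 1. ∎

**Proof of Theorem 1.** The affine case is immediate, so suppose $\Phi$ is not affine. Write $\Phi(\xi)=\int\Phi\,d\xi$.

*Two residual laws.* A centered two-point law puts mass $w$ at $-(1-w)d$ and mass $1-w$ at $wd$, where $0<w<1$ and $d>0$. We claim that there are two such laws with ${\rm Var}\,\xi<1<{\rm Var}\,\xi'$ and $\Phi(\xi)\ne\Phi(\xi')$. If not, continuity gives all these laws the same embedding, which equals $\Phi(0)$ on letting $d\to0$. Then
$$\frac{\Phi(b)-\Phi(0)}b=\frac{\Phi(0)-\Phi(-a)}a\qquad\text{for all }a,b>0,$$
so $\Phi$ is affine, a contradiction.

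*The shift.* Let $Z\sim p_0$ be centered logistic with unit variance, so that $|(\log p_0)'|\le2$. Some $\delta\in(0,1]$ satisfies $\mathbb E\Phi(Z+\delta)\ne\mathbb E\Phi(Z)$. Otherwise, for each $h$ in the reproducing kernel space, the real-analytic function $h*p_0$ would be constant. Since $h$ is tempered and the Fourier transform of $p_0$ is smooth with no zeros, $h$ would be constant, and hence so would $\Phi$.

Use this shift, for which $e^{-2}\le L\le e^2$. Put $\alpha_e=P_e(X<x_0)$, choosing $x_0$ so that $\alpha_0\xi+(1-\alpha_0)\xi'$ has variance one. Note that $\alpha_1<\alpha_0$.

*The partition.* For an integer $T$, divide $[x_0-T,x_0+T]$ into cells of length $1/T$, and call the complement the tail. The tiles
$$dT^{-3}\big([i,i+w)\cup[i+T+w,i+T+1)\big),\qquad i\in\mathbb Z,$$
partition the line. Subdivide the cells left of $x_0$ by the tiles with the parameters of $\xi$, and those to the right by the tiles for $\xi'$. Together with the tail, these sets form $\mathcal D$. Let $\nu_D$ be uniform on the cell containing $D$, or on $[0,1]$ for the tail. Apply Lemma 1 with $\zeta=1/T$.

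*The score.* Off the tail, $|R|\le CT^{-2}$ and $|Y-X|\le2/T$. Tiles cut by a cell boundary fill a fraction $O(1/T)$ of each cell, and the densities vary by a factor $1+O(1/T)$ on a cell. The tail contributes exponentially little to every moment.

Hence, under $P_e$, the variable $T^2R$ converges in law and with all moments to $\alpha_e\xi+(1-\alpha_e)\xi'$. Also $Y-X\to0$ in every $L^p$. In particular, $T^2s_{u|v}\to1$ and $s_v\to1$. Since $\Phi$ is continuous with polynomial growth, uniformly over realizations of $f$,
$$\tau_k\to\min\Big\{\|\mathbb E\Phi(Z+\delta)-\mathbb E\Phi(Z)\|,\ (\alpha_0-\alpha_1)\|\Phi(\xi)-\Phi(\xi')\|\Big\}=:2t>0 .$$
For large $T$, Assumption 3 holds with $B$ independent of $n$.

*Indistinguishability.* Under $Q$, an observation outside the tail has density $Tp_e(x)$ on the square of each cell. This is within a factor $1+O(1/T)$ of its transpose, so ${\rm TV}(Q,Q^\top)=O(n/T)$. Let $T\to\infty$ in (2). A coin flip attains error $1/2$. ∎

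**Proof of Proposition 1.** Let $X=Z+e$ in regime $e$, with $Z$ as above. Put
$$f_0(x)=2x+\tfrac12(\log\cosh x-\mathbb E\log\cosh Z),\qquad f(x)=f_0(x)+\zeta\sum_{j=1}^{2n}\gamma_j\sin(x/j),$$
where the $\gamma_j$ are independent and uniform on $[-1,1]$, and $0<\zeta\le1/(4n)$. Both $f$ and $f^{-1}$ obey the stated bounds, and $\mathbb E f(Z)=0$ for each realization.

The sines are analytic and linearly independent, so the matrix $[\sin(X_i/j)]$ is almost surely invertible. The noiseless sample $(X_i,f(X_i))_{i\le2n}$, averaged over $f$, therefore has a Lebesgue density.

Adding $N(0,\sigma^2)$ noise to the second column gives a model with cause $X$ and mechanism $f$. Adding it to the first gives a model with cause $f(X)$ and mechanism $f^{-1}$. Both have bounded nondecreasing likelihood ratios. For fixed $\zeta$, both averaged sample laws converge in total variation to the noiseless law as $\sigma\to0$. It remains to bound the scores.

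In either model write $V=F(U)+\sigma W$, with $U$ the cause and $W$ standard Gaussian. Let $\zeta,\sigma\to0$ along any realizations of $f$. Then
$$A:=\frac{U-F^{-1}(V)}\sigma=-(F^{-1})'(V)\,W+O(\sigma W^2),\qquad\frac R\sigma=A-\mathbb E_0[A\mid V].$$
By Scheffé's lemma, $(V,W)$ converges in total variation to an independent pair. Thus $\mathbb E_0[W\mid V]\to0$ in $L^1$, and so in every $L^p$, because its moments are bounded.

Consequently, in both regimes, $R/\sigma$ converges in law and with all moments to $W/f_0'(X)$ in the first model and to $Wf_0'(X)$ in the second. Since $f_0'$ is strictly increasing, the limiting variances differ between regimes. The limiting laws of the effect differ too. As $k$ is characteristic, both scores have positive limits that do not depend on $n$. Le Cam's inequality for the two priors completes the proof. ∎

### A.2 Proofs for Section 4.2

**Proof of Lemma 2.** Let $z=z_{u|v}$ and $\bar\theta=\mathbb E[\theta\mid Y]$. Since $dP_0=(1-\theta)\,dM$ and $\mathbb E_0[z\mid Y]=0$,
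$$(1-\bar\theta)\,\mathbb E[z\mid Y]=\mathbb E[(\theta-\bar\theta)z\mid Y].$$
For the event $H=\{1-\bar\theta\ge1/(1+B)\}$, Hölder's inequality gives $|\mathbb Ez\mathbf 1_H|\le(1+B)B\kappa$.

Where $L\le B$, we have $1-\theta\ge2/(1+B)$. Hence $M(L>B\mid Y)\ge1/2$ on $H^c$, so $M(H^c)\le2/n$ and $|\mathbb Ez\mathbf 1_{H^c}|\le B\sqrt{2/n}$. Finally, $\tau_{\rm lin}\le|\mathbb E_1z|=2|\mathbb Ez|$. ∎

**Proof of Lemma 3.** We use the relative deviation inequality for intervals (Boucheron et al., 2005, Theorem 5.1). For $N$ independent observations, each of
$$\sup_I\frac{P(I)-\widehat P(I)}{\sqrt{P(I)}},\qquad\sup_I\frac{\widehat P(I)-P(I)}{\sqrt{\widehat P(I)}}$$
exceeds $2\sqrt{\log(4(2N+1)^2/\gamma)/N}$ with probability at most $\gamma$. Take $\gamma=n^{-2}$. With probability at least $1-4n^{-2}$, the truth is feasible, and every feasible pair then satisfies
$$\Big|\sqrt{\tilde P_e(I)}-\sqrt{P_e(I)}\Big|\le2\epsilon .\tag{3}$$
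Write $w=\theta^+-\theta^-$.

*Type 1.* Let $b=(8\pi\epsilon/a)^2$ and let $I$ be an interval with $M(I)=b$. The average of $\theta$ over $I$ is $-\cos2\phi$, where $\phi$ is the polar angle of $(\sqrt{P_0(I)},\sqrt{P_1(I)})$. This vector has norm $\sqrt{2b}$. By (3), passing to a feasible pair changes the angle by at most $\pi\epsilon/\sqrt b$, and the average by at most $a/4$.

Let $F$ be the distribution function of $X$ under $M$, and put $\vartheta=\theta\circ F^{-1}$. If $s=F(x)\in(b,1-b)$, apply this bound to the intervals of mass $b$ on either side of $x$. Monotonicity gives
$$\vartheta(s-b)-a/4\le\tilde\theta(x)\le\vartheta(s+b)+a/4 .$$
The integral of $\vartheta(s+b)-\vartheta(s-b)$ over $(b,1-b)$ is at most $4b$. Markov's inequality gives $M(w>a)\le2b+8b/a$. Therefore
$$a^2M(w>a)\le\min\{a^2,C\epsilon^2/a\}\le C\epsilon^{4/3}.$$

*Type 2.* Put $\alpha=a/8$ and $t=\epsilon^2\alpha^{-5/2}$. If $t\ge1$, then $a^2\le64\epsilon^{8/5}$ and we are done. Otherwise fix $e$, and rescale the line so that $p=p_e$ has supremum one. Write $\varphi=\log p$.

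The set $\{p<t\}$ has $P_e$-mass at most $t$. Indeed, to the right of a mode $x_*$, the increasing hazard rate gives $P_e(X>x)\le p(x)P_e(X>x_*)$, and the left side is symmetric. The remaining points are covered by at most $2(1+\log(1/t))$ intervals $J$. On each, $\varphi$ is monotone with values in $[-l-1,-l]$ for some integer $l\ge0$.

Fix $J$ and let $b=e^{l+1}(8\epsilon/\alpha)^2$. Every subinterval $I\subset J$ of length $b$ has mass at least $(8\epsilon/\alpha)^2$. By (3),
$$\big|\log\big(\tilde P_e(I)/P_e(I)\big)\big|\le\alpha.\tag{4}$$
Call $x$ *good* if the window $[x-3b,x+3b]$ lies in the interior of $J$ and the slope of $\varphi$ falls by at most $\alpha/(3b)$ across it.

For good $x$, a tangent $\lambda$ to $\varphi$ at $x$ satisfies $0\le\lambda-\varphi\le\alpha$ on the window. The function $\psi=\log\tilde p_e-\lambda$ is concave. By (4), each subinterval of length $b$ in the window contains a point where $\psi\ge-2\alpha$ and a point where $\psi\le\alpha$.

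Points of the first kind on both sides of $x$ give $\psi(x)\ge-2\alpha$. Next take $y\in[x,x+b]$ with $\psi(y)\le\alpha$, and $y'\in[x+2b,x+3b]$ with $\psi(y')\ge-2\alpha$. Since $y=(1-s)x+sy'$ with $s\le1/2$, concavity gives $\psi(x)\le4\alpha$. Thus
$$\big|\log\big(\tilde p_e(x)/p_e(x)\big)\big|\le4\alpha\quad\text{at every good }x.$$

Now take a maximal family of $K$ disjoint windows in $J$ that violate the slope condition. On the $i$th window from the mode, $|\varphi'|\ge(i-1)\alpha/(3b)$. Summing the changes of $\varphi$ gives $\alpha K(K-1)\le1$, so $K\le2\alpha^{-1/2}$. The points of $J$ that are not good have total length at most $6b+12bK$, and hence $P_e$-mass at most $Ct$.

If $x$ is good for both regimes, then $w(x)\le8\alpha=a$, because $\theta=\tanh(\frac12\log L)$. On the set $\{1/B\le L\le B\}$, we have $M\le BP_e$ for both $e$. Using $\alpha^2=(\epsilon^2/t)^{4/5}$, we conclude that
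$$a^2M(w>a)\le CB\epsilon^{8/5}t^{1/5}\big(1+\log(1/t)\big)+1/n\le CB\epsilon^{8/5}.\qquad∎$$

### A.3 Proofs for Section 4.3

**Proof of Theorem 2.** The exceptional events below have total probability $O(n^{-2})$.

*The effect is moved.* Let $\epsilon_1=C_2\sqrt{\log n/n}$ with $C_2$ a large constant. Suppose that a half-line event $H$ for some column satisfies
$$|\mathbb ES\mathbf 1_H|>\epsilon_1\sqrt{M(H)}.\tag{5}$$
Then $M(H)>\epsilon_1^2$. By Bernstein's inequality, at most $2NM(H)$ labelled points fall in $H$, and their labels sum to at least $N\epsilon_1\sqrt{M(H)}/2$ in absolute value. So the column is declared moved.

If (5) failed for all half-lines of $Y$, integrating the two tails of $z_v$ would give
$$\tau_{\rm lin}\le2|\mathbb ESz_v|\le4\int_0^\infty\min\Big\{\epsilon_1,\frac{\epsilon_1B}s,\frac{B^2}{s^2}\Big\}ds=4B\epsilon_1\big(2+\log(1/\epsilon_1)\big).$$
This contradicts the hypothesis when $C_1$ is large. Hence $Y$ is moved.

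*Effect shifts.* Here $X$ is independent of $S$. Hoeffding's inequality and a union bound show that $X$ is not moved, so Step 1 is correct.

*Cause changes reach Step 3.* Let $H$ satisfy (5) for $Y$. Then $\mathbb ES\mathbf 1_H=\mathbb E[\theta(X)M(H\mid X)]$. Since $\theta$ is nondecreasing, this lies between the integrals of $\theta$ over the lower and upper half-lines of $X$ with mass $M(H)$. One of these satisfies (5), so $X$ is moved too.

*The wrong candidate is not accepted.* Given the bands and all the points, the labels are independent with means $\theta(X_i)$. For the wrong candidate, the pairs are consecutive in $X$. The mean of the sum in (1) is then at most the total variation of $\theta$, which is at most 2. By Hoeffding's inequality, (1) holds with probability at most $n^{-9/2}$ for each $a$.

*The true candidate is accepted.* Let $K$ be a large absolute constant. If $C_1$ is large enough, Lemma 2 and the definitions of $\omega$ and $\rho_n$ give
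$$\kappa^r\ge K(\log n)^{3/2}\omega^{r-1}n^{-1/2}.\tag{6}$$
Since $r\le2$ and $\sqrt{\log n/n}\le\omega\le1$, this implies $n\kappa^r\ge K\log^2n$.

For a pair $(i,j)$, let $d_{ij}=\theta(X_i)-\theta(X_j)\in[0,2]$. Put $v(y)=\mathbb E[|\theta-\bar\theta|^r\mid Y=y]$, so that $\mathbb Ev(Y)=\kappa^r$. Given all the $Y$ values, the pairing is fixed and the $X$ values are independent. Jensen's inequality and the bound $\|U-\mathbb EU\|_r\le2\|U-u\|_r$, valid for any constant $u$, give
$$\mathbb E[d_{ij}^r\mid Y_1,\dots,Y_N]\ge\big(v(Y_i)+v(Y_j)\big)/8 .$$
Two applications of Chernoff's bound, to variables in $[0,4]$, yield $\sum d_{ij}^r\ge N\kappa^r/32$.

Pairs with $d_{ij}<1/n$ contribute at most 1 to this sum. Let $N_a$ count the pairs with $d_{ij}\ge a$. By (6) and the pigeonhole principle, some $a\in\mathcal A$ satisfies
$$a^rN_a\ge cK\omega^{r-1}\sqrt{n\log n}.$$
The band contains $\theta$, so these $N_a$ pairs all lie in $G_a$. The conditional mean of the sum in (1) is therefore
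$$T=\sum_{G_a}d_{ij}\ge aN_a\ge cK(\omega/a)^{r-1}\sqrt{n\log n}.$$

If $a\le\omega$, then $T\ge cK\sqrt{n\log n}$, while $|G_a|\le n$.

If $a>\omega$, then $aT\ge cK\omega\sqrt{n\log n}\ge cK\log n$. Each pair in $G_a$ either has $d_{ij}\ge a/2$ or contains a point where the band is wider than $a/4$. By Lemma 3 and Chernoff's bound, there are at most $32n\omega^2/a^2$ such points, simultaneously for all $a\in\mathcal A$. Hence $|G_a|\le2T/a+32n\omega^2/a^2$, and
$$\frac{|G_a|\log n}{T^2}\le\frac{2\log n}{aT}+\frac{32n\omega^2\log n}{(aT)^2}\le\frac CK .$$

In both cases $T>2+6\sqrt{2|G_a|\log n}$ when $K$ is large. The level $a$ depends only on the points, so Hoeffding's inequality for the labels gives (1). ∎

### A.4 Proofs for Section 4.4

**Proof of Theorem 3.** Constants may depend on $q$. Put
$$h=n^{-1/(2m+1)},\qquad J=\lfloor1/(4h)\rfloor,\qquad I_j=[(4j+2)h,(4j+3)h]\quad(0\le j<J).$$
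Let $A$ be a uniformly random subset of $\{0,\dots,J-1\}$ of size $K=\lfloor c_0\sqrt J\rfloor$, with $c_0$ small. Call $I_j$ *active* if $j\in A$.

*The cause laws.* For $m=2$, let $V_A$ be the linear interpolant of $x^2/2$ at the knots
$$4h\mathbb Z\ \cup\ \{\pm(4j+2)h:j\in A\}.$$
Set $p_0^A\propto e^{-V_A}$ and $p_1^A=p_0^A(\cdot-h)$. The function $V_A$ is even and convex, with $0\le V_A-x^2/2\le2h^2$. Thus $\log L_A(x)=hx+O(h^2)$. The derivative of $\log L_A$ at $x$ is the total slope jump of $V_A$ in $(x-h,x)$. It is at most $4h$, equals $2h$ inside an active $I_j$, and vanishes inside an inactive one.

For $m=1$, let $p_0^A$ be standard Gaussian and $p_1^A\propto p_0^A\Lambda_A$, where
$$\Lambda_A(x)=1+{\rm Leb}\Big((-\infty,x]\cap\Big[\bigcup_{j\in A}I_j\cup\bigcup_{j\notin A}(I_j+h)\Big]\Big)\in[1,5/4].$$
Gaussian integration by parts gives $\mathbb E_1X=\mathbb E_0\Lambda_A'/\mathbb E_0\Lambda_A\ge c$.

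For large $n$, both constructions have the following properties, as does the choice $A=\emptyset$.

- **(a)** $\log L_A$ is nondecreasing and 1-Lipschitz. The ratio $L_A$ is constant on each inactive $I_j$ and has slope at least $ch^{m-1}$ on each active one.
- **(b)** $p_0^A$ is even. Both densities are at least $c$ on $[-1,1]$ and at most $Ce^{-x^2/4}$ everywhere. The overlap condition holds with $B=2$. Moreover, $\mathbb E_1X\ge ch^{m-1}$ and $\|L_A-1\|_{L^2(P_0)}\le Ch^{m-1}$.
- **(c)** $p_e^A=p_e^\emptyset\big(1+\sum_{j\in A}\beta_{e,j}\big)/Z_e^A$ with $Z_e^A\ge1$. For each $e$, the functions $\beta_{e,j}$ take values in $[0,Ch^m]$ and are nonzero on disjoint sets of length at most $8h$.

*The active set is undetectable.* By (c), $\int p_e^\emptyset\beta_{e,j}^2\le Ch^{2m+1}=C/n$. For two sets $A,A'$, write $Z=Z_e^A$ and $Z'=Z_e^{A'}$. Since $Z+Z'-1\le ZZ'$,
$$\int\frac{p_e^Ap_e^{A'}}{p_e^\emptyset}=\frac{Z+Z'-1+\sum_{j\in A\cap A'}\int p_e^\emptyset\beta_{e,j}^2}{ZZ'}\le1+\frac{C|A\cap A'|}n .$$
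Compare the law of the $2n$ cause values, averaged over $A$, with their law under $A=\emptyset$. For independent copies $A,A'$,
$$1+\chi^2\le\mathbb E\,e^{2C|A\cap A'|}\le\big(1+(e^{2C}-1)K/J\big)^K.$$
The last step uses $\Pr(U\subset A')\le(K/J)^{|U|}$ for fixed $U$. For small $c_0$, the two laws are within $0.005$ in total variation.

*The apparent effect.* Form cells from the intervals $I_j$, a partition of the rest of $[-\log n,\log n]$ into intervals of length at most $n^{-2}$, and the tail $\{|x|>\log n\}$. If $X$ lies in a bounded cell, draw $Y$ from $p_0^\emptyset$ conditioned on that cell. On the tail, draw $Y$ uniformly from $[0,1]$. Call the resulting sample law $Q_A$.

This conditional law does not depend on $A$, so ${\rm TV}(\mathbb E_AQ_A,Q_\emptyset)\le0.005$. Under $Q_\emptyset$, an observation from regime $e$ in a bounded cell $I$ has density
$$L_\emptyset(x)^e\,p_0^\emptyset(x)\,p_0^\emptyset(y)/P_0^\emptyset(I)\qquad\text{on }I\times I.$$
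By (a), this is symmetric on each $I_j$, and symmetric up to a factor $\exp(n^{-2})$ on the other bounded cells. The tail has probability $O(n^{-2})$. Hence ${\rm TV}(Q_\emptyset,Q_\emptyset^\top)=O(1/n)$.

*The additive noise models.* Let $\mu=Kh\asymp\sqrt h$. Form $\mathcal D$ by splitting each inactive $I_j$ into $\lceil\mu^{-1/q}\rceil$ equal intervals, of length $s\asymp h\mu^{1/q}$, and keeping every other cell whole. Let $\nu_D$ be the law of $Y$ assigned above to the cell containing $D$.

For each $A$, apply Lemma 1 with $\zeta=1/n$. The resulting prior satisfies ${\rm TV}(\bar Q,\bar Q^\top)\le0.01+O(1/n)$, so (2) gives error at least $0.49$. It remains to check the moments and the score of every realization.

*Moments.* On the active cells, whose total mass is $O(\mu)$, we have $|R|\le h$. On the other bounded cells, $|R|\le s$. On the tail, $R=X$ by evenness, and its contribution is smaller than any power of $n$. Thus $\|R\|_{L^q(P_e)}\le Cs$.

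The inactive $I_j$ have total mass at least $c$, and the conditional variance on each of their subintervals is at least $cs^2$. So $s_{u|v}\asymp s$. Also $\|Y-X\|_{L^q(P_e)}\le Ch$, so $s_v\asymp1$. Assumption 3 therefore holds with a constant $B_0$.

*Score.* By (b),
$$\mathbb E_1Y-\mathbb E_0Y=\mathbb E_1X+\mathbb E_0[(L_A-1)(Y-X)]\ge ch^{m-1}.$$
For the reverse residual,
$$\mathbb E_1R=\sum_{D\in\mathcal D}P_0(D)\,{\rm Cov}_0\big(L_A(X),X\mid D\big).$$
Every term is nonnegative because $L_A$ is nondecreasing. By (a), each of the $K$ active cells contributes at least $ch\cdot h^{m-1}\cdot h^2$. Dividing by $s_{u|v}\asymp h\mu^{1/q}$ and taking the smaller of the two displacements gives
$$\tau_{\rm lin}\ge c\,\mu^{1-1/q}h^m\asymp h^{\,m+\frac12-\frac1{2q}}=\rho_n.\qquad∎$$
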